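\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Single-sided all-at-once preconditioning for a non-local evolutionary equation: worst-case stagnation with the sine transform and a direct solver at FFT cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In [X. L. Lin, J. Dong and S. Hon, arXiv:2404.13974], the all-at-once system of a time-space fractional diffusion equation, with constant coefficients on a box, is preconditioned from one side. The temporal matrix is kept, and the spatial matrix is replaced by one that the sine transform diagonalizes. We prove two results for a class of schemes containing the three treated there. First, for every spectrally equivalent replacement of this type, there are right-hand sides on which single-sided GMRES makes almost no progress for $c\log m$ steps, where $m$ is the number of grid points per direction. For the $\tau$ preconditioner at a fixed tolerance, the worst-case iteration number is $\Theta(\log m)$, against $O(1)$ for its two-sided form. Second, the spatial matrix has a fast diagonalizing transform of its own. Let a real symbol be bounded, piecewise analytic with power-type singularities, and constant on no interval. Its Toeplitz matrix of order $m$ is then diagonalized to accuracy $\eps$ by one FFT and $O(m\log(m/\eps))$ plane rotations, while no product of $o(m\log m)$ rotations reaches accuracy $m^{-1/2}$. Consequently, after a nearly linear set-up in each direction, the all-at-once system with $NJ$ unknowns is solved to relative error $\eps$, without iteration, in $O(NJ\log(NJ/\eps))$ exact arithmetic operations.
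\end{abstract}

\noindent{\bf Key words:} all-at-once system, GMRES stagnation, Toeplitz matrix, fast diagonalization, parallel-in-time

\noindent{\bf Mathematics Subject Classification:} 65F08; 65F10; 65F15; 65T50; 15B05

\section{Introduction}

Let $\Omega\subset\mathbb R^d$ be a box. We are concerned with the time-space fractional Bloch--Torrey equation
\begin{equation}\label{pde}
\begin{cases}
\displaystyle\frac1{\Gamma(1-\alpha)}\int_0^t\frac{\partial_su(x,s)}{(t-s)^{\alpha}}\,ds
=\sum_{i=1}^d\kappa_i\frac{\partial^{\beta_i}u}{\partial|x_i|^{\beta_i}}+\varphi(x,t),& x\in\Omega,\ 0<t\le t_*,\\
u(x,t)=0,& x\in\partial\Omega,\ 0<t\le t_*,\\
u(x,0)=u_0(x),& x\in\Omega.
\end{cases}
\end{equation}
Here $0<\alpha<1$, the $\kappa_i$ are positive constants, and the spatial operators are Riesz derivatives of orders $\beta_i\in(1,2)$.

On a uniform grid with $N$ time levels and $J$ spatial points, \eqref{pde} leads to the matrix $A=B\otimes I_N+I_J\otimes T$. The temporal matrix $T$ is triangular Toeplitz, and $B$ is a Kronecker sum of dense symmetric Toeplitz matrices. With the fast Fourier transform (FFT), a product with $A$ takes $O(NJ\log(NJ))$ operations. An iteration with a mesh-independent linear rate therefore reaches accuracy $\eps$ in
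\begin{equation}\label{oldcost}
O\big(NJ\log(NJ)\,\log(1/\eps)\big)
\end{equation}
operations.

A successful way to precondition $A$ is to keep $T$ and replace $B$ by its $\tau$ approximation \cite{HLNS}, which the sine transform diagonalizes. In \cite{LNZ,ZWGL} such a preconditioner is split between the two sides of $A$, and the resulting condition number is shown to be bounded. Lin, Dong and Hon \cite{LDH} apply it from one side. They bound the single-sided GMRES residual by a constant times the two-sided one, and conclude that the splitting is unnecessary. The same comparison is used in later work, for example in \cite{HHCL}.

Two questions remain. The comparison concerns absolute residuals, whereas the iteration is stopped on the relative residual. Is the single-sided iteration number really independent of the mesh? Moreover, an iteration is needed only because $B$ is exchanged for a matrix that can be diagonalized quickly. How close to $B$ can such a matrix be? This paper answers both questions, for schemes with Properties \ref{P1} and \ref{P2} below.

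The answer to the first is negative (Theorem \ref{thm:stag}). Take $m$ points in each direction, and any matrix that is diagonalized by the sine transform and uniformly spectrally equivalent to $B$. For large $m$ and every $N$, there is a right-hand side for which the single-sided residuals satisfy
\[
\|r_k\|\ge(1-m^{-c})\|r_0\|\qquad\text{for all }k\le c\log m.
\]
For the preconditioner of \cite{LDH} the order $\log m$ is sharp, while the two-sided relative residual is always at most $(\sqrt3-1)^k$.

The answer to the second is that $B$ can be matched to any polynomial accuracy at the cost, in order, of the sine transform. For every symbol with Property \ref{P2}, a quantitative form of piecewise analyticity, the Toeplitz matrix of order $m$ is diagonalized to accuracy $\eps$ by one FFT and $O(m\log(m/\eps))$ plane rotations (Theorem \ref{thm:diag}). For $\eps=m^{-a}$, $a\ge1/2$, the order $m\log m$ cannot be improved by any product of rotations (Theorem \ref{thm:lower}). We obtain a single-sided preconditioner with $\|P_\eps^{-1}A-I\|\le\eps$, so that one application solves the system to relative error $\eps$. After a set-up of $O(m\log^6(m/\eps))$ operations per direction, this takes
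\begin{equation}\label{newcost}
O\big(NJ\,[\log(NJ)+\log(1/\eps)]\big)
\end{equation}
operations in exact arithmetic (Theorem \ref{thm:solver}). Thus the product of logarithms in \eqref{oldcost} becomes a sum.

The first result has the following predecessors. For elliptic differential operators, spectral equivalence does not control the Euclidean condition number when boundary conditions differ \cite{MP}. Euclidean field-of-values estimates can fail for Schwarz methods \cite{CZ}. Matrices can also be constructed on which GMRES has prescribed convergence curves in two different norms \cite{MS}. Here we bound the iteration number itself from below, for a standard discretization and a whole class of preconditioners.

For the second result, the closest general methods are the superfast eigensolvers of \cite{VXCB,OX}. They store the eigenvectors of a matrix with off-diagonal rank $r$ in $O(rm\log m)$ numbers. With the usual bound $r=O(\log m\log(1/\eps))$ for Toeplitz matrices in Fourier space, this is $O(m\log^3m)$ at $\eps=1/m$, where we obtain $O(m\log m)$. Rank-structured solvers for Kronecker sums are developed in \cite{MMR,MR}. For the covariance of an AR(1) process, whose inverse is tridiagonal, Reznik \cite{Rez} writes the eigenvector transform as a cosine transform with Cauchy corrections. Our factorization has a similar form, but needs no rational structure in the symbol. It uses the discrete multiwavelets of \cite{ABCR}, and the observation from sparse QR factorization that an orthogonal factor can be much cheaper in product form than entry by entry \cite{GN}. The lower bound uses Ailon's entropy argument \cite{Ail}.

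Section \ref{sec:disc} sets up the linear system. Section \ref{sec:sine} treats sine transform preconditioners. Section \ref{sec:new} constructs the new transform and preconditioner, and Section \ref{sec:impl} gives their implementation. Section \ref{sec:concl} concludes. The hypotheses are verified for three schemes in the appendices.

\section{The discrete problem}\label{sec:disc}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the order of Hermitian matrices. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the parameters of \eqref{pde} and on the schemes or symbols. They never depend on the grid, the right-hand side or $\eps$.

\subsection{Discretization in time}
Let $\mu=t_*/N$ and $a_k=(k+1)^{1-\alpha}-k^{1-\alpha}$ for $k\ge0$, with $a_{-1}=0$. The L1 scheme gives the lower triangular Toeplitz matrix $T\in\mathbb R^{N\times N}$ with first column
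\[
l_k=\frac{a_k-a_{k-1}}{\Gamma(2-\alpha)\mu^\alpha},\qquad 0\le k<N.
\]

\subsection{Discretization in space}
On $m\ge2$ interior points with step $h$, the Riesz derivative of order $\beta$ is approximated by $-h^{-\beta}W_m$, where $W_m=W_m^{(\beta)}=[w_{|j-k|}]_{j,k=1}^m$. The symbol of the scheme is $f(\theta)=w_0+2\sum_{k\ge1}w_k\cos k\theta$. As in \cite{LDH}, we work with properties shared by several schemes.

\begin{property}\label{P1}
The weights satisfy $w_1\le w_2\le\cdots<0$, $\ |w_k|\asymp k^{-1-\beta}$ for $k\ge1$, and $w_0+2\sum_{k\ge1}w_k=0$.
\end{property}

This implies Property 1 of \cite{LDH}. The second property makes sense for any real function on $[0,2\pi]$.

\begin{property}\label{P2}
The function $f$ is real and bounded. There are a constant $K\ge2$ and a finite set $\Sigma\subset[0,2\pi]$ containing $0$ and $2\pi$ for which the following holds, with $\varrho(\theta)=\operatorname{dist}(\theta,\Sigma)$. For each $\theta\in[0,2\pi]\setminus\Sigma$, the function $f$ extends holomorphically to the disc $|z-\theta|<\varrho(\theta)/K$, we have $f'(\theta)\ne0$, and $|f'(z)|\le K|f'(\theta)|$ on that disc.
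\end{property}

Property \ref{P2} covers the symbols described in the abstract. By this we mean bounded functions that are real analytic apart from finitely many points $\sigma$, including $0$ and $2\pi$, on each side of which
\begin{equation}\label{power}
f'(\sigma\pm z)=az^\gamma(1+o(1)),\qquad a\ne0,\quad\gamma\in\mathbb R,
\end{equation}
as $z\to0$ in a sector of holomorphy around the positive axis. Indeed, $f'$ then has finitely many real zeros, and \eqref{power} also holds at these. Put all these points in $\Sigma$. For large $K$, the required inequality follows from \eqref{power} near $\Sigma$ and from compactness elsewhere.

\subsection{The all-at-once matrix}
Take $m_i$ points and step $h_i$ in direction $i$, and let $J=m_1\cdots m_d$. The system is
\begin{equation}\label{system}
Au=b,\qquad A=B\otimes I_N+I_J\otimes T,\qquad B=\sum_{i=1}^dB_i,\qquad B_i=\eta_i\,I\otimes W^{(\beta_i)}_{m_i}\otimes I,
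\end{equation}
where $\eta_i=\kappa_ih_i^{-\beta_i}\asymp m_i^{\beta_i}$. We often omit the factor $\otimes I_N$ from spatial matrices.

\begin{lemma}\label{lem:basic}
{\rm(i)} $T+T^\top\succ0$, and the least singular value of $T$ is $O(1)$.

{\rm(ii)} Under Property \ref{P1}, $f(\theta)\asymp\theta^\beta$ on $[0,\pi]$, $\lambda_{\min}(W_m)\gtrsim m^{-\beta}$, and $W_m^{-1}$ has nonnegative entries. In particular, $B\succeq\check cI$ for a constant $\check c>0$.
\end{lemma}
\begin{proof}
The $a_k$ are positive and decreasing for $k\ge0$. Hence $\sum_{k\ge1}|l_k|<l_0$, and $T+T^\top$ is strictly diagonally dominant. Moreover, $T$ maps $(k\mu)_{k=1}^N$ to $((k\mu)^{1-\alpha}/\Gamma(2-\alpha))_{k=1}^N$, and both vectors have norm $\asymp\sqrt N$.

For (ii), split the sum $f(\theta)=2\sum_k|w_k|(1-\cos k\theta)$ at $k=\pi/\theta$. Gershgorin's theorem gives $\lambda_{\min}(W_m)\ge2\sum_{k\ge m}|w_k|\gtrsim m^{-\beta}$. Finally, a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.
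\end{proof}

\section{Sine transform preconditioners and the convergence behavior of GMRES}\label{sec:sine}

In this section the schemes have Property \ref{P1} and $m_1=\dots=m_d=m\ge3$. We number the directions so that $\beta_1=\max_i\beta_i$. Put
\[
n=m+1,\qquad\omega_j=j\pi/n,\qquad s_j=\sqrt{2/n}\,(\sin a\omega_j)_{a=1}^m,\qquad S_m=[s_1,\dots,s_m],
\]
and let $S=S_m\otimes\dots\otimes S_m$. Fix $\nu\ge1$; constants may now depend on $\nu$ as well. We consider all preconditioners
\begin{equation}\label{class}
P=C\otimes I_N+I_J\otimes T,\qquad SCS\text{ real and diagonal},\qquad \nu^{-1}C\preceq B\preceq\nu C.
\end{equation}
The scaled $\tau$ preconditioner of \cite{LDH} is of this form with $\nu=\sqrt3$, by Proposition 2 of that paper. The single-sided and two-sided preconditioned matrices are
\[
M=P^{-1}A,\qquad \hat M=(PC^{-1/2})^{-1}AC^{-1/2}=C^{1/2}MC^{-1/2}.
\]
Their GMRES residuals are denoted by $r_k$ and $\hat r_k$. Thus $\|r_k\|$ is the minimum of $\|q(M)r_0\|$ over polynomials of degree at most $k$ with $q(0)=1$.

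The matrix $C$ commutes with $P$. In the sine basis, $CP^{-1}$ has diagonal blocks $(I+T/\lambda)^{-1}$ with $\lambda>0$, so Lemma \ref{lem:basic} gives
\begin{equation}\label{CP}
\|CP^{-1}\|=\|CP^{-\top}\|\le1.
\end{equation}
Also, $M$ is block triangular in time, with diagonal blocks $(C+l_0I)^{-1}(B+l_0I)$. Its eigenvalues therefore lie in $[1/\nu,\nu]$. We shall show that $\|M^{-1}\|$ is nevertheless much larger than the norms of the low powers of $M$, and that this forces stagnation.

\begin{lemma}\label{lem:entries}
For a scheme of order $\beta$,
\[
n^\beta\big|s_j^\top W_ms_k-f(\omega_k)\delta_{jk}\big|\lesssim\min(j,k)\max(j,k)^{\beta-2},\qquad n^\beta s_j^\top W_ms_j\asymp j^\beta.
\]
\end{lemma}
\begin{proof}
We have $\sum_{l\in\mathbb Z}w_{|a-l|}\sin l\omega_k=f(\omega_k)\sin a\omega_k$. Removing the terms with $l\le0$ or $l\ge n$ gives
\[
\big(W_ms_k-f(\omega_k)s_k\big)_a=\sqrt{2/n}\,\big[\phi(a)-(-1)^k\phi(n-a)\big],\qquad\phi(a)=\sum_{l\ge1}w_{a+l}\sin l\omega_k.
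\]
From $|\sin l\omega_k|\le l\omega_k$ we get $|\phi(a)|\lesssim\omega_ka^{1-\beta}$. Since the weights are monotone, summation by parts gives $|\phi(a)|\lesssim\omega_k^{-1}a^{-1-\beta}$. As $|\sin a\omega_j|\le\omega_j\min(a,n-a)$,
\[
\big|s_j^\top W_ms_k-f(\omega_k)\delta_{jk}\big|
\lesssim\frac{\omega_j}n\Big(\omega_k\sum_{a\le1/\omega_k}a^{2-\beta}+\omega_k^{-1}\sum_{a>1/\omega_k}a^{-\beta}\Big)
\lesssim\frac{\omega_j\omega_k^{\beta-2}}n.
\]
By symmetry in $j$ and $k$, this proves the first claim, and with it the upper bound in the second.

Let $\hat s_j(\theta)=\sum_a(s_j)_ae^{\ii a\theta}$. Then $\operatorname{Im}\hat s_j(\omega_j)=\sqrt{n/2}$ and $|\hat s_j'|\le n\sqrt{n/2}$. Hence $|\hat s_j(\theta)|^2\ge n/8$ for $|\theta-\omega_j|\le1/(2n)$, and $s_j^\top W_ms_j=\frac1{2\pi}\int_0^{2\pi}f|\hat s_j|^2\gtrsim\omega_j^\beta$.
\end{proof}

Let $Z_i$ act as $S_m\diag(j^{\beta_i})S_m$ in direction $i$ and as the identity in the others. Testing \eqref{class} on the columns of $S$ and using Lemma \ref{lem:entries}, we see that the eigenvalue of $C$ with index $(j_1,\dots,j_d)$ is $\asymp\sum_ij_i^{\beta_i}$. Therefore
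\begin{equation}\label{ZC}
\|Z_iC^{-1}\|\lesssim1,\qquad\|C\|\,\|C^{-1}\|\lesssim m^{\beta_1}.
\end{equation}

\begin{lemma}\label{lem:powers}
There are constants $s<(\beta_1-1)/2$ and $R\ge1$ such that $\|M^j\|\lesssim m^sR^j$, uniformly in $j\ge0$.
\end{lemma}
\begin{proof}
As $1<\beta_1<2$, we can choose $s$ with $\max(0,\beta_1-3/2)<s<(\beta_1-1)/2$. Put $\sigma=s/\beta_1$. Then
\[
\gamma_i:=3/2-\beta_i\max(\sigma,1-\sigma)>0\qquad\text{for every }i.
\]
In the sine basis, the nontrivial Kronecker factor of $Z_i^{-\sigma}B_iZ_i^{\sigma-1}$ is a bounded diagonal matrix plus a remainder. By Lemma \ref{lem:entries}, the entries of the remainder are at most a constant times
\[
j^{-\beta_i\sigma}\min(j,k)\max(j,k)^{\beta_i-2}k^{-\beta_i(1-\sigma)}\le\frac1{\sqrt{jk}}\Big(\frac{\min(j,k)}{\max(j,k)}\Big)^{\gamma_i}.
\]
Schur's test with the weights $k^{-1/2}$ gives $\|Z_i^{-\sigma}B_iZ_i^{\sigma-1}\|\lesssim1$. Since $Z_i$ and $C$ commute, \eqref{ZC} yields $\|C^{-\sigma}BC^{\sigma-1}\|\lesssim1$. By \eqref{CP}, the matrix
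\[
C^{-\sigma}M^\top C^\sigma=I+(C^{-\sigma}BC^{\sigma-1}-I)\,CP^{-\top}
\]
has norm at most a constant $R\ge1$. Hence $\|M^j\|\le(\|C\|\|C^{-1}\|)^\sigma R^j\lesssim m^sR^j$.
\end{proof}

The next lemma reflects the boundary behavior $\operatorname{dist}(x,\partial\Omega)^{\beta/2}$ of solutions of Riesz problems, which sine functions do not share.

\begin{lemma}\label{lem:inverse}
$\|M^{-1}\|\gtrsim m^{(\beta_1-1)/2}$.
\end{lemma}
\begin{proof}
Write $\beta=\beta_1$, and let $W_k$ refer to the first direction. Put $v^{(k)}=W_k^{-1}\one\ge0$, $v=v^{(m)}$ and $E_k=\one^\top v^{(k)}$, with $E_0=0$.

We first show that $v_1\gtrsim m^{\beta/2}$. We have $W_k(v^{(k-1)};0)\le\one$ entrywise, so $v_1^{(k)}$ is nondecreasing in $k$. The block inversion formula
\[
W_k^{-1}=\diag(0,W_{k-1}^{-1})+\frac{W_k^{-1}e_1e_1^\top W_k^{-1}}{(W_k^{-1})_{11}}
\]
and the bound $(W_k^{-1})_{11}\ge1/w_0$ give $E_k-E_{k-1}\le w_0(v_1^{(k)})^2$. Summing, and using the Cauchy--Schwarz inequality and Lemma \ref{lem:entries}, we get
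\[
mw_0v_1^2\ge E_m\ge\frac{(\one^\top s_1)^2}{s_1^\top W_ms_1}\gtrsim m^{1+\beta}.
\]

Let $\Delta=\operatorname{tridiag}(-1,2,-1)$, and extend $v$ by zero to $\mathbb Z$. Its convolution with $(w_{|k|})$ equals $1$ at the sites $1,2,3$, and so has zero second difference at site $2$. Convolution commutes with differences, whence
\[
(W_m\Delta v)_2=w_2v_1+w_{m-1}v_m.
\]
Both terms are nonpositive and $\|W_m\|\le2w_0$. Therefore $\|\Delta v\|\gtrsim m^{\beta/2}$.

For $i\ge2$, let $y_i$ be a unit eigenvector of $\eta_iW_m^{(\beta_i)}$ for its least eigenvalue, which is $O(1)$ by Lemma \ref{lem:entries}. By Lemma \ref{lem:basic}, there is a unit vector $y_0$ with $\|T^\top y_0\|\lesssim1$. Set $x=v\otimes y_2\otimes\dots\otimes y_d\otimes y_0$. Since $\|v\|\lesssim m^{\beta+1/2}$,
\[
\|A^\top x\|\lesssim\eta_1\sqrt m+\|v\|\lesssim m^{\beta+1/2}.
\]
The eigenvalue of $\Delta$ on $s_j$ is at most $\pi^2(j/n)^\beta$. With \eqref{CP} and \eqref{ZC}, this gives
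\[
\|P^\top x\|\ge\|Cx\|\gtrsim\|Z_1x\|\gtrsim m^\beta\|\Delta v\|\gtrsim m^{3\beta/2}.
\]
The claim follows, because $M^{-\top}$ maps $A^\top x$ to $P^\top x$.
\end{proof}

The following lemma holds for arbitrary real matrices. It starts from the maximum principle for the resolvent, familiar from the theory of pseudospectra \cite{TE}.

\begin{lemma}\label{lem:abstract}
Let $M$ be a real square matrix with no eigenvalue in $|z|\le\rho$, where $0<\rho\le1$. Suppose that $\|M^j\|\le\delta R^j\|M^{-1}\|$ for all $j\ge0$, with $R\ge1$. Then for each $k\ge1$ there is a real $r_0\ne0$ whose GMRES residual satisfies
\[
\|r_k\|\ge(1-3\gamma)\|r_0\|,\qquad\gamma:=\sqrt{(64eR/\rho)^k\,\delta}.
\]
\end{lemma}
\begin{proof}
We may assume $\gamma\le1/3$. Choose a real vector $g$ with $\|g\|=1/\|M^{-1}\|$ and $\|M^{-\top}g\|=1$. The function $y(z)=(M^\top-zI)^{-1}g$ is holomorphic on $|z|\le\rho$, and $\|y(0)\|=1$. By the maximum principle there are points $z_0,\dots,z_k$ with
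\[
|z_i|=i\rho/k,\qquad\|y(z_i)\|\ge1.
\]
Put $y_i=y(z_i)/\|y(z_i)\|$; note that $y_0$ is real. For a polynomial $q$ of degree at most $k$, let $|q|_1$ be the sum of the moduli of its coefficients. From $((M^\top)^j-z^jI)y(z)=\sum_{l<j}z^{j-1-l}(M^\top)^lg$ we obtain, for every vector $r$,
\begin{equation}\label{pseudo}
|y_i^\top q(M)r-q(z_i)y_i^\top r|\le\xi\|r\|,\qquad\xi:=kR^k\delta|q|_1.
\end{equation}
Since $|z_i-z_l|\ge|i-l|\rho/k$, Lagrange interpolation gives
\begin{equation}\label{lagrange}
|q|_1\le\max_i|q(z_i)|\sum_{i=0}^k\frac{(2k/\rho)^k}{i!\,(k-i)!}\le(4e/\rho)^k\max_i|q(z_i)|.
\end{equation}

Choose real unit vectors $x_i$ with $|y_i^\top x_i|\ge1/\sqrt2$, by normalizing the real or imaginary part of $y_i$. Let
\[
r_0=y_0+\gamma\sum_{i=1}^k\pm4^{-i}x_i.
\]
Pick the signs in turn, so that $y_i^\top$ applied to the sum through index $i$ has modulus at least $\gamma4^{-i}/\sqrt2$. Later terms change this number by at most $\gamma4^{-i}/3$. Hence
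\[
\|r_0-y_0\|\le\gamma/3,\qquad|y_i^\top r_0|\ge\gamma4^{-k}/3\quad(0\le i\le k).
\]

Now let $q$ be the $k$th GMRES polynomial for $r_0$. Then $\|q(M)r_0\|\le\|r_0\|\le4/3$, and \eqref{pseudo} gives $|q(z_i)|\le4^{k+1}(1+\xi)/\gamma$. Insert this in \eqref{lagrange} and use $4k\le4^k$. The result is $\xi\le\gamma(1+\xi)$, so $\xi\le3\gamma/2$. Finally, \eqref{pseudo} with $i=0$ and $q(0)=1$ gives
\[
\frac{\|r_k\|}{\|r_0\|}\ge\frac{y_0^\top r_0}{\|r_0\|}-\xi\ge1-\frac{2\gamma}3-\frac{3\gamma}2\ge1-3\gamma.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:stag}
Let the schemes have Property \ref{P1}, let $m_1=\dots=m_d=m$, and fix $\nu\ge1$. There are constants $c,m_0>0$ such that the following holds for all $m\ge m_0$, all $N\ge1$ and every preconditioner \eqref{class}.

{\rm(i)} For some real $b\ne0$, single-sided GMRES with zero initial guess satisfies
\[
\|r_k\|\ge(1-m^{-c})\|r_0\|\qquad(0\le k\le c\log m).
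\]

{\rm(ii)} If $\nu<2$, then for every $b$ and $k\ge1$,
\[
\|\hat r_k\|\le(\nu-1)^k\|\hat r_0\|,\qquad\|r_k\|\lesssim m^{\beta_1/2}(\nu-1)^k\|r_0\|.
\]
In particular, for the preconditioner of \cite{LDH} and a fixed relative tolerance in $(0,1)$, the worst-case iteration number is $\Theta(\log m)$ in single-sided form and $O(1)$ in two-sided form.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:powers} and \ref{lem:inverse}, Lemma \ref{lem:abstract} applies with $\rho=1/(2\nu)$ and $\delta\lesssim m^{-a}$, where $a=(\beta_1-1)/2-s>0$. Take the largest $k$ with $(64eR/\rho)^k\le m^{a/2}$. Then $k\asymp\log m$ and $\gamma\lesssim m^{-a/4}$. Residual norms do not increase, so (i) follows.

For (ii), write $\hat M-I=CP^{-1}(C^{-1/2}BC^{-1/2}-I)$. By \eqref{class} and \eqref{CP}, this matrix has norm at most $\nu-1$. Use $q(z)=(1-z)^k$, and apply \eqref{ZC} to pass from $\hat M$ to $M$.
\end{proof}

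\begin{remark}
The inequality $\|r_k\|\lesssim\|\hat r_k\|$ of \cite[Theorem 3]{LDH} is correct. It does not compare iteration numbers, because $\|\hat r_0\|/\|r_0\|$ can be of order $m^{\beta_1/2}$. Theorem \ref{thm:stag} is a worst-case statement with a small constant $c$, and does not conflict with the experiments reported there. Since $\|M\|\ge1/\nu$, Lemma \ref{lem:inverse} also proves that $P^{-1}A$ is ill-conditioned, which \cite[Remark 2]{LDH} states on numerical grounds.
\end{remark}

\begin{remark}
Reversing the order of the time levels turns $AP^{-1}$ into $M^\top$. The hypotheses of Lemma \ref{lem:abstract} are invariant under transposition. Hence Theorem \ref{thm:stag} also holds for right preconditioning, where $r_k$ is the true residual.
\end{remark}

\section{Fast diagonalization and the new preconditioner}\label{sec:new}

Let $f$ be any function with Property \ref{P2}, let $m\ge2$, and put
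\[
W=W_m[f]=\Big[\frac1{2\pi}\int_0^{2\pi}f(t)e^{-\ii(j-l)t}\,dt\Big]_{j,l=0}^{m-1}.
\]
With $\theta_k=2\pi k/m$, define
\[
F=m^{-1/2}[e^{\ii j\theta_k}]_{k,j=0}^{m-1},\qquad D=\diag(f(\theta_k)),\qquad H=FWF^*-D.
\]
The matrix $H$ is Hermitian, and $\|H\|\le2\sup|f|$. A \emph{rotation} is a unitary matrix that differs from the identity only in one $2\times2$ principal submatrix. A permutation or a diagonal unitary matrix is a product of at most $m$ rotations.

The construction has three steps. In Fourier space, each eigenvector of $W$ consists of samples of a function that is analytic away from a bounded number of points. The eigenvector matrix is therefore almost sparse in a wavelet basis. Unitarity then removes a further factor $\log m$ from its cost.

\subsection{Eigenvectors in a wavelet basis}

Cauchy's estimate and Property \ref{P2} give $|f''(\theta)|\le K^2|f'(\theta)|/\varrho(\theta)$. Integrating this bound on $(\log|f'|)'$ yields
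\begin{equation}\label{fprime}
|f'(\theta)|\gtrsim\varrho(\theta)^{K^2},\qquad|f'(t)|\ge\tfrac13|f'(\theta)|\quad\text{for real $t$ with }|t-\theta|\le\frac{\varrho(\theta)}{2K^2}.
\end{equation}
As $f$ is bounded, the second inequality implies $|f'(\theta)|\lesssim1/\varrho(\theta)$. Thus $f$ is uniformly bounded on the discs of Property \ref{P2}.

\begin{lemma}\label{lem:identity}
For $v\in\mathbb C^m$ put $\hat v(t)=\sum_jv_je^{\ii jt}$ and
\[
g_v(z)=\frac1{2\pi}\int_0^{2\pi}\frac{f(t)-f(z)}{1-e^{\ii(z-t)}}\,(1-e^{-\ii mt})\,\hat v(t)\,dt.
\]
Then $(HFv)_k=m^{-1/2}g_v(\theta_k)$. For $\theta\notin\Sigma$, the function $g_v$ is holomorphic on $|z-\theta|<\varrho(\theta)/(2K)$, and there $|g_v(z)|\lesssim\|v\|/\varrho(\theta)$.
\end{lemma}
\begin{proof}
Multiply $(Wv)_j=\frac1{2\pi}\int f(t)\hat v(t)e^{-\ii jt}dt$ by $e^{\ii j\theta_k}$ and sum over $j$. Since $e^{\ii m\theta_k}=1$,
\[
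\sqrt m\,(FWv)_k=\frac1{2\pi}\int_0^{2\pi}f(t)\,\frac{1-e^{-\ii mt}}{1-e^{\ii(\theta_k-t)}}\,\hat v(t)\,dt.
\]
Subtracting the same identity for the constant symbol $f(\theta_k)$ proves the first claim.

Let $z$ lie in the stated disc. If $|t-\theta|<\varrho(\theta)/K$, then $|f(t)-f(z)|\lesssim|t-z|/\varrho(\theta)$ and $|1-e^{\ii(z-t)}|\gtrsim|t-z|$. For the other $t\in[0,2\pi]$, the point $z-t$ has distance at least $\varrho(\theta)/(2K)$ from $2\pi\mathbb Z$. In both cases the quotient in the definition of $g_v$ is holomorphic in $z$ and $O(1/\varrho(\theta))$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We recall the basis of \cite{ABCR}. Fix an integer $p\ge1$. Suppose first that $m\ge2p$, and choose $L$ with $p\le m2^{-L}<2p$. For $0\le\ell\le L$, the \emph{boxes of level $\ell$} are the $2^{L-\ell}$ equal half-open subintervals of $[0,2\pi)$. A box of level $0$ contains between $p$ and $2p$ of the points $\theta_k$.

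For a box $Q$, let $V_Q$ consist of the vectors that vanish outside $Q$ and are polynomials of degree less than $p$ in $\theta_k\in Q$. Assign to $Q$ a real orthonormal basis of the orthogonal complement of $V_Q$ in the following space: all vectors supported in $Q$ if $\ell=0$, and $V_{Q'}\oplus V_{Q''}$ if $\ell\ge1$ and $Q',Q''$ are the halves of $Q$. The top box also receives an orthonormal basis of its own space $V_Q$. These vectors are the columns of an orthogonal matrix $\Psi$. If $m<2p$, take $L=0$ and $\Psi=I$, with all columns assigned to the box $[0,2\pi)$.

Each box has at most $2p$ columns, and at most $2m2^{-\ell}$ columns have level $\ge\ell$. The matrix $\Psi$ is a product of one orthogonal transformation of order at most $2p$ per box, hence of $O(mp)$ rotations.

Let $Q$ have centre $\theta_Q$ and length $|Q|\ge2\pi/m$. Call $Q$ \emph{regular} if $\varrho(\theta_Q)\ge12K^3|Q|$. The top box is not regular. The \emph{window} of $Q$ is
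\[
\mathcal W_Q=\begin{cases}\{\lambda\in\mathbb R:|\lambda-f(\theta_Q)|\le2K|f'(\theta_Q)|\,|Q|\},&Q\text{ regular},\\ \mathbb R,&\text{otherwise.}\end{cases}
\]
We call a quantity \emph{negligible} if its modulus or norm is at most $m^{O(1)}2^{-p}$, with an exponent depending only on $f$.

\begin{lemma}\label{lem:local}
{\rm(i)} On each level, a given $\lambda\in\mathbb R$ lies in the windows of $O(1)$ boxes. In particular, only $O(p\log m)$ columns of $\Psi$ belong to boxes that are not regular.

{\rm(ii)} If the column $\psi$ belongs to a regular box, then $H\psi$ is negligible.

{\rm(iii)} Let $\psi$ belong to $Q$, let $\lambda\in\mathbb R\setminus\mathcal W_Q$, and let $v$ be a unit vector with $(W-\lambda I)v$ negligible. Then $\psi^*Fv$ is negligible.
\end{lemma}
\begin{proof}
(i) The centre of a box that is not regular is within $12K^3|Q|$ of $\Sigma$. If $Q$ is regular and $\lambda\in\mathcal W_Q$, then \eqref{fprime} shows that $f(t)=\lambda$ for some $t\notin\Sigma$ with $|t-\theta_Q|\le6K|Q|$. There are fewer than $\#\Sigma$ such solutions $t$, because $f$ is strictly monotone between points of $\Sigma$.

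(ii) A column $\psi$ of a regular box $Q$ is orthogonal to $V_Q$. If $G$ is holomorphic on the closed disc $\mathcal D=\{|z-\theta_Q|\le|Q|\}$, then subtracting its Taylor polynomial of degree $p-1$ gives
\begin{equation}\label{moments}
\Big|\sum_k\psi_kG(\theta_k)\Big|\le2\sqrt m\,2^{-p}\max_{\mathcal D}|G|.
\end{equation}
By Lemma \ref{lem:identity}, $|g_v|\lesssim m$ on $\mathcal D$ for every unit vector $v$. Taking $G=g_v$ shows that $\psi^*HFv$ is negligible, which proves (ii).

(iii) The box $Q$ is regular. On $\mathcal D$ we have $|f(z)-f(\theta_Q)|\le K|f'(\theta_Q)||Q|$. Hence, by \eqref{fprime},
\[
|\lambda-f(z)|\ge K|f'(\theta_Q)||Q|\gtrsim m^{-K^2-1}\qquad(z\in\mathcal D).
\]
Put $\zeta=F(W-\lambda I)v=(D+H-\lambda I)Fv$. For $\theta_k\in Q$, Lemma \ref{lem:identity} gives
\[
(Fv)_k=\frac{m^{-1/2}g_v(\theta_k)-\zeta_k}{\lambda-f(\theta_k)}.
\]
The contribution of $\zeta$ is negligible. For the rest, apply \eqref{moments} to $G=g_v/(\lambda-f)$.
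\end{proof}

\subsection{Factorization into rotations}

Lemma \ref{lem:local} leaves $O(mp\log m)$ significant entries in the transformed eigenvector matrix. The next lemma shows that $O(mp)$ rotations suffice.

\begin{lemma}\label{lem:qr}
Let $Y\in\mathbb C^{m\times m}$ be invertible, and let $\chi\ge1$ be an integer. Suppose that each column has a level in $\{0,\dots,L\}$ and an interval of row indices containing its support, such that
\begin{itemize}
\item[\rm(a)] at most $2m2^{-\ell}$ columns have level $\ge\ell$;
\item[\rm(b)] each row index lies in the intervals of at most $\chi$ columns of each level.
\end{itemize}
Then $Y\Pi=GR$, where $\Pi$ is a permutation, $R$ is upper triangular with positive diagonal, and $G$ is a product of $O(\chi m)$ rotations. These rotations and $\Pi$ can be computed in $O(\chi^2m(L+1))$ operations.
\end{lemma}
\begin{proof}
We run a Givens QR factorization in stages $\ell=0,1,\dots$. A row is \emph{active} until it becomes a pivot, and a column is \emph{pending} until it is processed. At the start of stage $\ell$ there are equally many active rows and pending columns, say $a_\ell$, with $a_0=m$. We keep a partition of the rows into consecutive blocks, initially singletons. Blocks are only ever merged, and each rotation acts within a block.

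Put $\chi_\ell=4\chi(\ell+1)$. At stage $\ell$, go through the blocks in order and merge them, closing a new block as soon as it has at least $\chi_\ell$ active rows. The last block may have fewer. There are now at most $a_\ell/\chi_\ell$ cuts between blocks. By induction, each block has at most
\[
n_\ell:=\chi_0+\dots+\chi_\ell=2\chi(\ell+1)(\ell+2)
\]
active rows.

Next process, one at a time, the pending columns of level $\le\ell$ whose intervals lie in a single block. Such a column still vanishes outside its block. It does not vanish on the active rows, since $Y$ is invertible and the processed columns span the coordinate space of the pivot rows. Fewer than $n_\ell$ rotations among the active rows of the block concentrate this part of the column in one row, which becomes its pivot. Processed columns vanish on active rows and are unaffected.

A column left pending has level $>\ell$, or has level $\le\ell$ and straddles a cut. By (a) and (b),
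\[
a_{\ell+1}\le m2^{-\ell}+\chi(\ell+1)\frac{a_\ell}{\chi_\ell}=m2^{-\ell}+\frac{a_\ell}4.
\]
Thus $a_\ell\le4m2^{-\ell}$, and the process ends. It uses at most
\[
\sum_\ell a_\ell n_\ell\le8\chi m\sum_{\ell\ge0}(\ell+1)(\ell+2)2^{-\ell}=128\chi m
\]
rotations. Arrange the columns and their pivots in the order of processing, and adjust the phases of the rows. This takes $O(m)$ further rotations and gives $Y\Pi=GR$.

A rotation changes only pending columns whose intervals meet its block. At stage $\ell$ there are at most $a_\ell+\chi(L+1)a_\ell/\chi_\ell$ such pairs of a block and a column, and at most $n_\ell^2$ rotations per block. Summing over $\ell$ gives the operation count.
\end{proof}

\begin{theorem}\label{thm:diag}
Let $f$ have Property \ref{P2}. For all $m\ge2$ and $0<\eps\le1/2$ there are a real diagonal matrix $\Lambda$ and a product $V$ of $O(m\log(m/\eps))$ rotations such that the unitary matrix $U=F^*V$ satisfies
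\[
\|W_m[f]-U\Lambda U^*\|\le\eps.
\]
In particular, $U$ and $U^*$ can be applied to a vector in $O(m\log(m/\eps))$ operations.
\end{theorem}
\begin{proof}
Let $p=\lceil c_1\log(m/\eps)\rceil$, with a large constant $c_1$. Take a unitary $X$ and $\Lambda=\diag(\lambda_1\le\dots\le\lambda_m)$ such that
\begin{equation}\label{data1}
D+H-X\Lambda X^*\quad\text{is negligible.}
\end{equation}
An exact eigendecomposition will do here; Section \ref{sec:impl} supplies a cheaper choice.

If $\psi$ belongs to the box $Q$, give the column $X^*\psi$ of $X^*\Psi$ the level of $Q$ and the interval $\{j:\lambda_j\in\mathcal W_Q\}$. Apply Lemma \ref{lem:local}(iii) to the columns of $F^*X$. It shows that the entries of $X^*\Psi$ outside these intervals are negligible. So there is a matrix $Y$ that vanishes outside them, with
\begin{equation}\label{data2}
\delta:=\|Y-X^*\Psi\|\quad\text{negligible.}
\end{equation}
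For large $c_1$ we have $\delta<1$, and $Y$ is invertible. By Lemma \ref{lem:local}(i), Lemma \ref{lem:qr} applies with $\chi=O(p)$ and gives $Y\Pi=GR$.

Since $X^*\Psi$ is unitary, the singular values of $R$ lie in $[1-\delta,1+\delta]$. The diagonal entries of $R$ are positive eigenvalues, so they are at least $1-\delta$. Therefore
\[
\|R-I\|_F^2=\|R\|_F^2-2\operatorname{tr}R+m\le m\big[(1+\delta)^2-2(1-\delta)+1\big]\le5m\delta.
\]
Put $V=\Psi\Pi G^*$, a product of $O(mp)$ rotations. Then
\[
\|X-V\|=\|X^*\Psi-G\Pi^\top\|\le\delta+\sqrt{5m\delta}.
\]
Together with \eqref{data1}, this gives $\|FWF^*-V\Lambda V^*\|\le m^{O(1)}2^{-p/2}$, which is at most $\eps$ if $c_1$ is large.
\end{proof}

When $m$ is a power of two, $F$ is itself a product of $O(m\log m)$ rotations. The next theorem then shows that, for $\eps=m^{-a}$ with fixed $a\ge1/2$, the least number of rotations needed to diagonalize $W_m[f]$ is $\Theta(m\log m)$. It concerns unitary factorizations, and says nothing about unrestricted arithmetic.

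\begin{theorem}\label{thm:lower}
Let $f$ have Property \ref{P2}, and let $m$ be sufficiently large. If $U$ is a product of $n$ rotations, $\Lambda$ is real and diagonal, and $\|W_m[f]-U\Lambda U^*\|\le m^{-1/2}$, then $n\gtrsim m\log m$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:local}(i),(ii) with $p$ a large multiple of $\log m$. It gives $\|H\|_F^2=\sum_\psi\|H\psi\|^2\lesssim\log^2m$. Hence $\|DFU-FU\Lambda\|_F\le\|H\|_F+1\lesssim\log m$. So at least $m/2$ columns $u_j$ of $U$ satisfy
\[
\|(D-\lambda_jI)Fu_j\|\lesssim m^{-1/2}\log m.
\]
For such a column, let $\mathcal K=\{k:|f(\theta_k)-\lambda_j|\le m^{-1/4}\}$. By \eqref{fprime}, $\#\mathcal K\lesssim m^{1-\gamma}$ with $\gamma=1/(4K^2+4)$. The part of $Fu_j$ on $\mathcal K$ contributes at most $\sqrt{\#\mathcal K/m}$ to each entry of $u_j$. The remaining part has norm $O(m^{-1/4}\log m)$. Thus $\|u_j\|_\infty^2\lesssim m^{-\gamma}$, and
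\[
\Phi(U):=-\sum_{k,j}|U_{kj}|^2\log_2|U_{kj}|^2\ge\frac m2\big(\gamma\log_2m-O(1)\big).
\]

We finish as in \cite{Ail}. A rotation of rows $k$ and $l$ preserves the numbers $t_j=|U_{kj}|^2+|U_{lj}|^2$, whose sum is $2$. The two entries in column $j$ contribute to $\Phi$ an amount between $-t_j\log_2t_j$ and $-t_j\log_2t_j+t_j$. One rotation therefore changes $\Phi$ by at most $2$. Since $\Phi(I)=0$, we get $n\ge\Phi(U)/2$.
\end{proof}

\subsection{The preconditioner}

Return to \eqref{system}, with arbitrary $m_i\ge2$ and schemes having Properties \ref{P1} and \ref{P2}. Let $0<\eps\le1/2$. Apply Theorem \ref{thm:diag} in direction $i$ with accuracy $\eps_i=\min\{1/2,\ \check c\,\eps/(2d\eta_i)\}$, and call the factors $U_i$ and $\Lambda_i$. Note that $\log(m_i/\eps_i)\lesssim\log(m_i/\eps)$. Define
\[
\mathcal U=\bigotimes_{i=1}^dU_i,\qquad\tilde\Lambda=\sum_{i=1}^d\eta_i\,I\otimes\Lambda_i\otimes I,\qquad B_\eps=\mathcal U\tilde\Lambda\,\mathcal U^*,\qquad P_\eps=B_\eps\otimes I_N+I_J\otimes T.
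\]

\begin{proposition}\label{prop:prec}
Under these assumptions, $\|P_\eps^{-1}A-I\|\le\eps$ and $\|AP_\eps^{-1}-I\|\le\eps$.
\end{proposition}
\begin{proof}
We have $\|A-P_\eps\|=\|B-B_\eps\|\le\check c\,\eps/2$. By Lemma \ref{lem:basic}, the Hermitian part of $P_\eps$ is $\succeq(\check c/2)I$. Hence $\|P_\eps^{-1}\|\le2/\check c$.
\end{proof}

\section{Implementation}\label{sec:impl}

We count exact arithmetic operations, square roots and comparisons. The roots of unity, the matrix entries, and the values of $f$ and $f'$ at $O(m)$ points are regarded as given.

The proof of Theorem \ref{thm:diag} needs only the data \eqref{data1} and \eqref{data2}. We obtain them from rank-one updates. The following lemma is the multipole-accelerated secular equation method of \cite{GE,VXCB}, with crude bounds that suffice here.

\begin{lemma}\label{lem:rankone}
Let $p\ge\log_2m$. Let $D_0$ be real and diagonal, let $z\in\mathbb C^m$, and suppose $\|D_0\|,\|z\|\le2^{O(p)}$. In $O(mp^3)$ operations one can compute a real diagonal $D_1$ and a routine with the following properties. There is a unitary $V_1$ with $\|D_0\pm zz^*-V_1D_1V_1^*\|\le2^{-p}$, and the routine applies $V_1^*$ with relative error at most $2^{-p}$ in $O(mp^2)$ operations.
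\end{lemma}
\begin{proof}
After a change of sign, a permutation and a change of phases, the sign is $+$, the diagonal entries $d_k$ are nondecreasing, and $z_k\ge0$. Replace $d_k$ by $d_k+k\gamma$ and $z_k$ by $z_k+\gamma$, where $\gamma=2^{-O(p)}$ is so small that the matrix moves by at most $2^{-p-1}$. The eigenvalues $\lambda_j$ are now the roots of
\[
\phi(\lambda)=1+\sum_k\frac{z_k^2}{d_k-\lambda}.
\]
There is one in each interval $(d_j,d_{j+1})$, where $d_{m+1}=d_m+\|z\|^2+1$. The eigenvectors are proportional to $(z_k/(d_k-\lambda_j))_k$.

If $|\lambda_j-d_k|\le\gamma/2$, then $\phi(\lambda_j)=0$ gives $\gamma^2/|\lambda_j-d_k|\le1+2\|z\|^2/\gamma$. So the roots keep a known distance $2^{-O(p)}$ from the poles. Also $\phi'\ge2^{-O(p)}$ on the intervals. Shorten the intervals by this distance and bisect them simultaneously. An evaluation error can give the wrong sign only within $2^{O(p)}$ times that error of the root. Hence $O(p)$ steps, with evaluations to $O(p)$ binary digits, determine the eigenvalues and eigenvectors to the required accuracy.

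Each bisection step, the normalization of the eigenvectors, and each product with $V_1^*$ requires sums $\sum_kc_k(d_k-x_j)^{-l}$, $l\in\{1,2\}$, at $m$ real points $x_j$. All distances lie between $2^{-O(p)}$ and $2^{O(p)}$. Multipole expansions \cite{GR} with $O(p)$ terms, on the occupied intervals of $O(p)$ dyadic levels, evaluate these sums in $O(mp^2)$ operations.
\end{proof}

\begin{proposition}\label{prop:setup}
The matrix $\Lambda$ and the rotations in Theorem \ref{thm:diag} can be computed deterministically in $O(m\log^6(m/\eps))$ operations.
\end{proposition}
\begin{proof}
Let $p$ be as in the proof of that theorem. The factors of $\Psi$ come from one QR factorization of size $O(p)$ per box, at total cost $O(mp^2)$.

Let $\psi_1,\dots,\psi_r$ be the columns of the boxes that are not regular, and let $E$ be the orthogonal projector onto their span. By Lemma \ref{lem:local}, $r=O(p^2)$ and $H(I-E)$ is negligible. So $H$ differs negligibly from
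\[
\frac{HE+EH}2=\frac14\sum_{j=1}^r\Big[(\psi_j+H\psi_j)(\psi_j+H\psi_j)^*-(\psi_j-H\psi_j)(\psi_j-H\psi_j)^*\Big].
\]
The vectors here have norm $O(1)$, and $H\psi_j$ is computed by FFTs. Starting from $D$, add the $2r$ terms in turn by Lemma \ref{lem:rankone}. Before each update, multiply its vector by the adjoints of the earlier factors. The exact factors are unitary and $r\le m$, so the accumulated error is negligible. After sorting the eigenvalues we have \eqref{data1}, at cost $O(rmp^3+r^2mp^2)=O(mp^6)$. We also have a routine that applies $X^*$, with negligible error, in $O(mp^4)$ operations.

Each row index lies in $O(p^2)$ of the intervals attached to the columns of $X^*\Psi$. Greedy colouring in order of left endpoints therefore splits the columns into $O(p^2)$ classes, each with pairwise disjoint intervals. For each class, apply $X^*$ to the sum of its vectors $\psi$. On the interval of a given $\psi$, the result differs negligibly from $X^*\psi$. This yields $Y$ satisfying \eqref{data2} in $O(mp^6)$ operations. The final factorization costs $O(mp^3)$ by Lemma \ref{lem:qr}.
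\end{proof}

With the factors stored and $\tilde\Lambda=\diag(\tilde\lambda_j)_{j=1}^J$, the vector $\tilde u=P_\eps^{-1}b$ is obtained as follows.
\begin{align*}
&\text{Step 1:}\quad b'=(\mathcal U^*\otimes I_N)\,b;\\
&\text{Step 2:}\quad\text{solve }(T+\tilde\lambda_jI_N)\,u'_j=b'_j\text{ for }j=1,\dots,J;\\
&\text{Step 3:}\quad\tilde u=(\mathcal U\otimes I_N)\,u'.
\end{align*}

\begin{theorem}\label{thm:solver}
Let the spatial schemes have Properties \ref{P1} and \ref{P2}. Let $N\ge1$, $m_i\ge2$ and $0<\eps\le1/2$. After a set-up of $O(\sum_im_i\log^6(m_i/\eps))$ operations, which is independent of $N$, $\alpha$ and $b$, Steps 1--3 compute a vector $\tilde u$ with
\[
\|\tilde u-u\|\le\eps\|u\|,\qquad\|A\tilde u-b\|\le\eps\|b\|
\]
in $O(NJ\log(NJ/\eps))$ operations.
\end{theorem}
\begin{proof}
The error bounds follow from Proposition \ref{prop:prec}, and the set-up cost from Proposition \ref{prop:setup}. In direction $i$, Steps 1 and 3 each consist of $NJ/m_i$ transforms of cost $O(m_i\log(m_i/\eps))$. Step 2 consists of $J$ nonsingular triangular Toeplitz systems, each solvable in $O(N\log(2N))$ operations \cite{CM}.
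\end{proof}

\begin{remark}
For $\eps=(NJ)^{-a}$ with any fixed $a>0$, the solve costs $O(NJ\log(NJ))$, the order of one preconditioned GMRES step. Steps 1 and 3 are independent across time levels, and Step 2 across spatial modes. For real $b$, taking the real part of $\tilde u$ does not increase either error.
\end{remark}

\begin{remark}
If $g$ is Lipschitz on $\mathbb R$, then $\|g(B)-g(B_\eps)\|_F\le\operatorname{Lip}(g)\|B-B_\eps\|_F$, as one sees by taking matrix elements between the two eigenbases. So the transform also applies functions of $B$. For example, after the set-up, the fractional Schr\"odinger propagator $e^{\ii tB}$ is applied to accuracy $\eps$ with $O(J\log(J(1+|t|)/\eps))$ operations and $J$ scalar exponentials.
\end{remark}

\section{Conclusion}\label{sec:concl}

For schemes with Property \ref{P1}, every spectrally equivalent sine transform preconditioner of the form \eqref{class} needs at least $c\log m$ single-sided GMRES steps in the worst case. The two-sided splitting of the $\tau$ preconditioner removes this delay. If Property \ref{P2} also holds, the spatial Toeplitz matrices can themselves be diagonalized to polynomial accuracy at FFT cost, and the all-at-once system is solved directly within the bound \eqref{newcost}.

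The solver relies on constant coefficients and a box. The analysis is in exact arithmetic, the constants have not been optimized, and no numerical experiments are reported. The grid size at which the method overtakes $\tau$-preconditioned GMRES in practice remains to be determined.

\appendix
\section*{Appendices}
For the three schemes below, the signs, monotonicity and zero sum in Property \ref{P1} are verified in the appendices of \cite{LDH}. We check the two-sided decay and Property \ref{P2}. In each case the displayed symbol is real analytic on $(0,2\pi)$ and satisfies $f(2\pi-\theta)=f(\theta)$. For small $\theta>0$ it has the form $\theta^\beta f_1(\theta)+\theta^4f_2(\theta)$, with $f_1,f_2$ analytic at $0$ and $f_1(0)=1$. Thus \eqref{power} holds with $\gamma=\beta-1$, and Property \ref{P2} follows.

\section{Verification for the fractional centred differences of \cite{CD}}
Here
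\[
w_k=\frac{(-1)^k\Gamma(\beta+1)}{\Gamma(\beta/2-k+1)\Gamma(\beta/2+k+1)},\qquad f(\theta)=\Big(2\sin\frac\theta2\Big)^\beta.
\]
For $k\ge1$, the reflection formula shows that $|w_k|$ is a constant multiple of $\Gamma(k-\beta/2)/\Gamma(k+1+\beta/2)\asymp k^{-1-\beta}$.

\section{Verification for the shifted Gr\"unwald scheme of \cite{MT}}
The symbol is
\[
f(\theta)=\frac{\operatorname{Re}\big[e^{-\ii\theta}(1-e^{\ii\theta})^\beta\big]}{\cos(\beta\pi/2)}
=\Big(2\sin\frac\theta2\Big)^\beta\,\frac{\cos\big(\theta+\beta(\pi-\theta)/2\big)}{\cos(\beta\pi/2)}.
\]
For $k\ge2$, $|w_k|$ is a constant multiple of $\Gamma(k+1-\beta)/\Gamma(k+2)\asymp k^{-1-\beta}$.

\section{Verification for the weighted scheme of \cite{SL}}
Let $\delta^4$ be the fourth centred difference with unit step. The weights are the values at the integers of
\[
w(x)=\frac{\delta^4|x|^{3-\beta}}{2\cos(\beta\pi/2)\,\Gamma(4-\beta)}.
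\]
The mean value theorem gives $|w_k|\asymp k^{-1-\beta}$ for $k\ge3$, and monotonicity covers $k=1,2$. The Fourier transform of $|x|^{3-\beta}$ is the homogeneous distribution $2\cos(\beta\pi/2)\Gamma(4-\beta)|\xi|^{\beta-4}$. Hence that of $w$ is the integrable function $(2\sin(\xi/2))^4|\xi|^{\beta-4}$. Periodizing it, we obtain
\[
f(\theta)=\Big(2\sin\frac\theta2\Big)^4\sum_{l\in\mathbb Z}|\theta+2\pi l|^{\beta-4}.
\]
The term $l=0$ is $\theta^\beta f_1(\theta)$, and the other terms sum to $\theta^4f_2(\theta)$.

\end{document}
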